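# The Price of Unknown Interventions: Sharp Stability for Disentangling Long-Term and Short-Term States

Claude

*Autonomous unpublished manuscript*

## Abstract

If the short-term latent state of a time series is occasionally reset and its long-term state is not, the data should reveal which is which. Existing guarantees assume that the learned model fits exactly, and the intervention probability $\theta$ plays no quantitative role in them. We ask how much entanglement survives a fit of accuracy $\epsilon$ when the intervention times are never observed. Measured in nats of misplaced predictive information, the worst case is of order $\log^2(1/\theta)/\log(1/\epsilon)$. The upper bound needs a moment condition and excludes almost exact regroupings of the two states. It needs no smoothness or linear independence, and its constant does not depend on the dimension or the reset distribution. The matching lower bound holds for linear mixing. Consequently, reaching error $\delta$ takes $\exp(\Theta(\log^2(1/\theta)/\delta))$ transitions in the worst case, whereas polynomially many suffice if the intervention times are recorded.

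## 1 Introduction

An online forecaster should retain persistent information and discard information that an abrupt event has made obsolete. Cai et al. (2025) formalize this with two independent latent processes that are observed through an invertible mixing. The long-term process evolves undisturbed. At each step, with probability $\theta$, an unobserved intervention replaces the short-term state by fresh noise. They argue that this asymmetry identifies the two blocks.

Their argument, like other identification results with hidden regimes (Song et al. 2023; Balsells-Rodas, Wang, and Li 2024), starts from exact equality of distributions. It also fixes an intervention time and cuts both the true and the estimated series there. It therefore does not show what is lost by not knowing that time. Appendix A discusses further related work.

Consider two analysts with the same exchange rates, one of whom also has a calendar of tariff changes. The analyst with the calendar can compare the days before and after each change. The other sees only a mixture of ordinary and intervened transitions, and resets can be concealed in a mixture that looks almost Gaussian. This suggests the question we study: **how accurately must a model fit the data before interventions that nobody observes force it to disentangle?**

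We answer it up to constants. Theorem 1 bounds the entanglement of every encoder whose blocks are nearly independent, unless it nearly regroups the true states. Theorem 2 shows that the bound is sharp in both $\theta$ and $\epsilon$. Theorem 3 shows that recording the intervention times replaces this logarithmic rate by a polynomial one.

## 2 Data Generation Process and Disentanglement Error

All spaces are standard Borel. The observations are
$$\mathbf x_t=g(\mathbf z^s_t,\mathbf z^d_t),\tag{1}$$
where $g$ is measurable and injective, and the processes $\mathbf z^s$ and $\mathbf z^d$ are stationary and independent. The short-term state follows
$$\mathbf z^d_{t+1}=\begin{cases}f^d(\mathbf z^d_{\le t},\varepsilon_{t+1}),&J_{t+1}=0,\\ \text{a draw from }\nu,&J_{t+1}=1.\end{cases}\tag{2}$$
The coin $J_{t+1}\sim\mathrm{Bernoulli}(\theta)$, the noise and the draw from $\nu$ are independent of each other, of the past and of $\mathbf z^s$. This contains the stationary regime of the model of Cai et al., with any time lag. In particular,
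$$\Pr(\mathbf z^d_{t+1}\in\cdot\mid \mathbf z^d_t)\ge\theta\nu .\tag{3}$$
Let $\pi$ be the law of $\mathbf x_t$ and $\mu$ the law of $(\mathbf x_t,\mathbf x_{t+1})$. Put $\Pi=\pi\otimes\pi$ and
$$\lambda=\log(e/\theta).$$

An *encoder* is a measurable injection $\mathbf x_t\mapsto(\hat{\mathbf z}^s_t,\hat{\mathbf z}^d_t)$. We define the error of its long-term block as
$$\mathcal E^s=I(\mathbf z^s_{t+1};\mathbf x_t\mid\hat{\mathbf z}^s_t)+I(\mathbf z^d_{t+1};\hat{\mathbf z}^s_t),\tag{4}$$
and define $\mathcal E^d$ by exchanging $s$ and $d$. The first term is the excess log-loss incurred by forecasting the long-term state from $\hat{\mathbf z}^s_t$ alone. The second is the short-term predictive information that has leaked into $\hat{\mathbf z}^s_t$.

These errors are invariant under invertible maps within a block. If the learned blocks are independent and distinct states have distinct one-step forecasts, then $\mathcal E^s=\mathcal E^d=0$ is equivalent to block-wise identification.

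## 3 Disentanglement from an Approximate Fit

**Theorem 1 (Stability under Unknown Interventions).** *For every $\beta\in(0,1]$ there is a constant $C_\beta$ with the following property. Let the data follow (1)–(2), let $\epsilon,\gamma\in(0,1)$, and assume:*

- **A1 (Moment Bound).** *$\mu$ has a density $p$ with respect to $\Pi$, and $\int(p^{1+\beta}+p^{-\beta})\,d\Pi\le K$.*
- **A2 (Approximate Independence).** *The joint law of $(\hat{\mathbf z}^s_t,\hat{\mathbf z}^s_{t+1})$ and $(\hat{\mathbf z}^d_t,\hat{\mathbf z}^d_{t+1})$ is within $\epsilon$, in total variation, of the product of their laws.*
- **A3 (No Regrouping).** *Every bounded centered function $f$ of $\mathbf z^d_t$ satisfies*
$$\|\mathbb E[f\mid\hat{\mathbf z}^s_t]\|_2\le(1-\gamma)\|f\|_2+\epsilon^{1/4}\|f\|_\infty,$$
*and the same holds with $s$ and $d$ exchanged.*

*If $\log(1/\epsilon)\ge C_\beta\big(\log(K/\gamma)+\lambda\log(e\lambda)\big)$, then*
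$$\mathcal E^s+\mathcal E^d\le C_\beta\,\frac{\log^2(e/\theta)}{\log(1/\epsilon)}.\tag{5}$$

**Proof Sketch.** The full proof is in Appendices B.1–B.4. After centering, $\log p$ is additive in the true blocks and almost additive in the learned ones. This forces the part of the short-term log-density that is visible from $\hat{\mathbf z}^s$ to behave like a Gaussian vector, with some covariance $\Sigma$. Resets bound the short-term log-density from below. Exponential tilting turns that bound into two facts: $\|\Sigma\|=O(\lambda/\log(1/\epsilon))$, and a ball of squared radius $O(\lambda^2/\log(1/\epsilon))$ has probability at least $\theta/4$. Together these bound $\operatorname{tr}\Sigma$. An identity for pairs of projections then transfers the bound to the long-term block, which has no resets.

**Discussion of the Stability Result.** Letting $\epsilon\to0$ gives zero error without the linear independence assumption of Cai et al. The resets are what make this possible. Without them, an isotropic Gaussian autoregression rotated by $45^\circ$ satisfies A1–A3 for every $\epsilon$ and remains entangled.

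**Moment Bound.** A1 is a quantitative form of positivity. It holds for some $\beta$ and $K$ whenever the states are sub-Gaussian and $|\log p|$ grows at most quadratically. The value of $K$ may grow with the dimension, but it affects only the accuracy at which (5) begins to apply.

**Approximate Independence.** Suppose a fitted model has two independent latent processes and matches $\mu$ within $\epsilon/3$. Then its encoder satisfies A2, by the triangle inequality. The fitted model need not contain interventions.

**No Regrouping.** Some such condition is necessary. Let $u,v,w$ be independent chains, where $v$ and $w$ both have resets. Then $(v,w)$ also has resets, so $((u,v),w)$ and $(u,(v,w))$ are both exact long/short-term descriptions of the data.

A3 holds if the two cross-block maximal correlations are at most $1-\gamma$. Moreover, $\gamma$ may be as small as a fixed small power $\epsilon^c$. Thus, for small $\epsilon$, A1 and A2 alone give a dichotomy: either (5) holds, or some function of one true block has correlation above $1-\epsilon^c$ with a function of the wrong learned block.

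## 4 The Price of Not Knowing the Intervention Times

**Theorem 2 (Matching Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $\theta\le1/4$, let $1\le n\le\lambda$ be an integer, and let $\log(1/\epsilon)\ge\lambda^2$. There are two Markov models (1)–(2) with $n$-dimensional blocks, orthogonal mixing, smooth positive transition densities and Gaussian $\nu$, such that:*

1. *Both satisfy A1 with $\beta=1$ and $K=3$, and their laws $\mu$ are within $\epsilon$ in total variation.*
2. *On data from either model, the encoder of the other satisfies A2, satisfies A3 with $\gamma=1/4$, and has $\mathcal E^s\ge cn\lambda/\log(1/\epsilon)$.*
3. *Any procedure that selects a map $\mathbf x\mapsto\hat{\mathbf z}^s$ from at most $1/\epsilon$ transitions, consecutive or independent, has $\mathbb E\,\mathcal E^s\ge cn\lambda/\log(1/\epsilon)$ under one of the two models.*

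**Proof Sketch.** We start from a rotation-invariant Gaussian autoregression with squared coefficient of order $\lambda/\log(1/\epsilon)$. Its short-term forecasts share a common component of mass $\theta$, except from states of probability less than $\epsilon$. Modifying the transitions from those states produces an exact reset model. Appendix B.5 gives the details.

**Theorem 3 (Recorded Interventions).** *Assume A1. If a model of the form (1)–(2) matches the law of $(\mathbf x_t,J_{t+1},\mathbf x_{t+1})$ within $\epsilon$ in total variation, then its encoder satisfies $\mathcal E^s\le C_\beta K(\epsilon/\theta)^{\beta/2}$.*

**Corollary 4 (Sample Complexity).** *Suppose the truth is one of $N$ known models, each satisfying A1 and having intervention probability at least $\theta$. Suppose their encoders have cross-block maximal correlations at most $1-\gamma$ under every model in the class. Given $T\ge\log^2N$ independent transitions, with $\log T\ge C_\beta(\log(K/\gamma)+\lambda^2)$, one can select an encoder with*
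$$\mathbb E\,\mathcal E^s\le C_\beta\lambda^2/\log T .$$
*For $\theta\le1/4$ this order cannot be improved, even when $N=2$.*

Both results are proved in Appendix B.6. With $\beta$, $K\ge3$, $\gamma\le1/4$ and $N\ge2$ fixed, and with $\epsilon$ and $\delta$ small, the picture is as follows.

| Interventions | Worst-case $\mathcal E^s$ | Transitions needed for error $\delta$ |
|---|---|---|
| Absent | does not tend to $0$ | no number suffices |
| Hidden | $\Theta(\lambda^2/\log(1/\epsilon))$ | $\exp(\Theta(\lambda^2/\delta))$ |
| Recorded | $O((\epsilon/\theta)^{\beta/2})$ | $\mathrm{poly}(1/\theta,1/\delta)$ |

**Discussion of the Lower Bound.** At a fixed small error, a record may contain superpolynomially many interventions, as a function of $1/\theta$, and still fail to disentangle. This is a worst-case statement: the hard models depend on $\epsilon$, and a particular model may be much easier.

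Taking $n=\lfloor\lambda\rfloor$ matches (5) in both parameters. That construction allows instantaneous dependence inside the short-term block. Taking $n=1$ stays within the coordinate-wise model of Cai et al. and already gives the optimal dependence on $\epsilon$.

## 5 Summary

Hidden resets make the long/short-term decomposition stable, apart from regrouping, under a moment condition alone. The optimal modulus is $\log^2(1/\theta)/\log(1/\epsilon)$, and recording the intervention times makes it polynomial. The results concern encoders of a single observation. We do not treat encoders of whole windows or the computational cost of fitting.

## A. Related Works

### Temporal Causal Representation Learning

Latent processes have been identified from non-Gaussian temporal dependence (Hyvärinen and Morioka 2017), sufficiently variable transitions (Yao, Chen, and Zhang 2022), observed intervention targets (Lippe et al. 2022) and hidden regimes (Song et al. 2023; Balsells-Rodas, Wang, and Li 2024). The model studied here is due to Cai et al. (2025). Li et al. (2025) continue that work by relating identification to forecasting risk. These identification theorems assume exactly matched distributions. Comparing additive decompositions of a log-density is a standard idea in this literature, and Lemma 1 is an approximate form of it.

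### Quantitative Identifiability

Lyu and Fu (2022) and Jiang (2026) study finite-sample nonlinear ICA with an observed auxiliary variable. Nielsen et al. (2025) show that a small KL divergence need not imply similar representations. Nelson et al. (2026) develop notions of near-identifiability, and Wu (2026) proves stability with an unspecified modulus. We know of no earlier sharp modulus or minimax rate for disentanglement by hidden resets.

### Gaussian Characterizations

The principle that two incompatible independent decompositions force Gaussianity goes back to Kac, Bernstein, Darmois and Skitovich. Courtade (2024) gives a general Euclidean form, and Mahvari and Kramer (2022) study its stability. Logarithmic moduli are also familiar from Sapogov's stability version of Cramér's theorem. Lemma 3(c) adapts the cumulant argument of linear ICA (Comon 1994). The algebra in Step 4 of Appendix B.3 is that of a pair of projections (Avron, Seiler, and Simon 1994).

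## B. Proof

### B.1 Conventions and the Log-Density

Put $L=\log(1/\epsilon)$ and $M=e^{\kappa L}$, where $\kappa\in(0,1)$ is chosen at the end. In B.1–B.4, the constants $c,C>0$ depend only on $\beta$ and **not on $\kappa$**. Taking $C_\beta$ large in terms of $\kappa$, we may assume
$$L\ge\max(10,\lambda),\qquad K,\ 1/\gamma,\ 1/\theta,\ L^\lambda\le M .$$

A number is *moderate* if it is at most $CM^C$. A random variable is *negligible*, written $\mathrm{negl}$, if its expected absolute value is at most $CM^Ce^{-cL}$. We write $U\approx V$ if $U-V$ is negligible. For functions and kernels this refers to the norms of $L^2(\pi)$ and $L^2(\Pi)$. A moderate number of negligible errors with common constants has a negligible sum. Random objects may be coupled arbitrarily unless stated otherwise.

Identify $x$ with its true coordinates $(s,d)$, and also with its learned coordinates $(\hat s,\hat d)$. Let $\hat\mu$ be the product measure in A2. Its one-time marginal $\hat\pi$ is a product in the learned coordinates and is within $\epsilon$ of $\pi$.

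Let $S,D,\hat S,\hat D$ be the $\pi$-conditional expectations given $s,d,\hat s,\hat d$, acting on centered functions. They are orthogonal projections and sup-norm contractions, and $SD=0$. We call $(S,D)$ and $(\hat S,\hat D)$ *partners* and write $P'$ for the partner of $P$. A *word* $W$ is a product of $|W|$ of these projections.

Put $k=\lceil L/\gamma\rceil+1$. Iterating A3 shows that, for centered $f$ with moderate sup norm,
$$(D\hat S)^kf\approx0,\qquad (S\hat D)^kf\approx0.\tag{B.1}$$

For each of the four blocks, consider the density of its two-time law with respect to the product of its marginals. Call these $p^s,p^d,\hat p^s,\hat p^d$, and let $\ell^s,\ell^d,\hat\ell^s,\hat\ell^d$ be their logarithms. Then $p=p^sp^d$, and $\hat\mu$ has density $\hat p=\hat p^s\hat p^d$ with respect to $\hat\pi\otimes\hat\pi$. Each of the four densities is a $\Pi$-conditional expectation of $p$. By the inequalities of Jensen and Markov, each logarithm satisfies
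$$\Pi(|\ell|>u)\le2Ke^{-\beta u}.\tag{B.2}$$

Clip each logarithm to $[-L/5,L/5]$ and center it in both variables. This gives kernels $\Lambda^s,\Lambda^d,\hat\Lambda^s,\hat\Lambda^d$, each bounded by $L$. Put $\Lambda=\Lambda^s+\Lambda^d$. For a kernel $H(x,y)$, write $H_x=H(x,\cdot)$. The notations $PH$ and $HP$ mean that $P$ acts on $x$ and on $y$, respectively.

**Lemma 1.** *For each of the four projections, $P\Lambda\approx\Lambda P$ and $(P+P')\Lambda\approx\Lambda$.*

*Proof.* For $S$ and $D$ both relations are exact. Let $G$ be the set where no logarithm is clipped. Its complement has negligible measure by (B.2). For $G'\subset G$, A2 gives
$$\Big|\int_{G'}(p-\hat p)\,d\Pi\Big|\le\epsilon+2e^{2L/5}\epsilon .$$
Both densities are at least $e^{-2L/5}$ on $G$, so $\int_G|\log p-\log\hat p|\,d\Pi\le6e^{-L/5}$. The clipped kernels are bounded, and hence $\Lambda\approx\hat\Lambda^s+\hat\Lambda^d$.

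If $f$ is a centered function of $\hat d$, then
$$\|\hat Sf\|^2=\int f\,\hat Sf\,d\pi\le2\epsilon\|f\|_\infty^2,$$
because the integral vanishes under $\hat\pi$. Thus $\hat S\Lambda\approx\hat\Lambda^s\approx\Lambda\hat S$, and likewise for $\hat D$. ∎

Commuting one letter at a time gives $W\Lambda\approx\Lambda W$ and $(1-P-P')W\Lambda\approx0$, with errors linear in $1+|W|$.

Call a random centered function $f$ *tame* if its sup norm has a deterministic moderate bound and
$$\mathbb E\|(1-P-P')Wf\|\le(1+|W|)\,CM^Ce^{-cL}\quad\text{for all }P,W .$$
Rows and columns of $\Lambda$ are tame when their index has a moderately bounded density with respect to $\pi$. So are their averages against weights of moderate $L^2$ norm. Tameness is preserved by differences, by words of moderate length, and by negligible centered perturbations of moderate sup norm.

### B.2 Changes of Measure

Call a random probability measure $m\ll\pi$ *admissible* if:

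1. it is a product in the true coordinates;
2. $\mathbb E\,m(\mathcal A)\le CM^C(\mathbb E\,\pi(\mathcal A))^c$ for every random set $\mathcal A$;
3. its total variation distance to some product in the learned coordinates is negligible.

By property 2, a negligible function with moderate sup norm is also negligible in $L^1(m)$. By property 2 and (B.2), if $x\sim\pi$, then the error made by clipping $\ell^s_x$ or $\ell^d_x$ has negligible squared $L^2(m)$ norm.

**Lemma 2.** *The following measures are admissible, with $\alpha$ and $b$ allowed to be random.*

*(a) $m\propto e^{-\alpha\xi}\pi$, where $\xi\ge-b$ is a tame function of $d$, $b\ge1/L$, and $0\le\alpha\le\kappa L/b$. In particular, $\pi$ is admissible.*

*(b) $m_\alpha(x,x')\propto p_x^\alpha p_{x'}^{1-\alpha}\pi$, where $x$ and $x'$ each have law $\pi$ and $0\le\alpha\le1$.*

*Proof.* Property 1 is immediate in both cases.

(a) The normalizer is at least $1$ by Jensen's inequality, so $m\le M\pi$. Since $\hat S\xi,\hat D\xi\ge-b$,
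$$|e^{-\alpha\xi}-e^{-\alpha\hat S\xi}e^{-\alpha\hat D\xi}|\le\alpha M^2|\xi-\hat S\xi-\hat D\xi| .$$
Here $\alpha\le L^2$, so the right side is negligible. Replacing $\pi$ by $\hat\pi$ costs at most $2M^2\epsilon$ and yields a product measure.

(b) Let $V=\sum_{u\in\{x,x'\}}\int(p_u^{1+\beta}+p_u^{-\beta})\,d\pi$, so that $V\ge1$ and $\mathbb EV\le2K$. The geometric mean lies between the two densities, so its normalizer is at least $V^{-1/\beta}$. Hölder's inequality gives $m(\mathcal A)\le V^{2/\beta}\pi(\mathcal A)^{\beta/2}$. Since $m(\mathcal A)\le1$, we may raise this bound to the power $\beta/4$. Cauchy–Schwarz then gives property 2.

For property 3, let $\mu_u=p_u\pi$, $\hat\mu_u=\hat p_u\hat\pi$ and $\delta=\sum_u\|\mu_u-\hat\mu_u\|_1$. A2 gives $\mathbb E\delta\le8\epsilon$. Suppose $\delta\le1$. Let $\mathcal A_u$ be the set where the densities of $\hat\mu_u$ and $\mu_u$ differ by more than $\sqrt\delta$ times the latter. Then $\mu_u(\mathcal A_u)\le\sqrt\delta$. For every set $\mathcal A$, Hölder's inequality gives
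$$\pi(\mathcal A)\le V\mu_u(\mathcal A)^{\beta/2},\qquad \mu_u(\mathcal A)\le V\pi(\mathcal A)^{\beta/2}.$$
Hence all four measures $\mu_u,\hat\mu_u$ give $\mathcal A_x\cup\mathcal A_{x'}$ mass at most $CV^C\delta^c$. Off this set, the geometric mean of the $\hat\mu_u$ is within a factor $1\pm\sqrt\delta$ of that of the $\mu_u$. The former is a product in the learned coordinates. After normalization the distance is at most $\min(1,CV^C\delta^c)$. This is negligible, again by taking a small power and using Cauchy–Schwarz. ∎

Put $q=\lceil\lambda\rceil$, and write $\operatorname{cum}_m$ for joint cumulants under $m$.

**Lemma 3.** *Let $m,m'$ be admissible, and let all functions below be tame, with common constants.*

*(a) $\operatorname{Var}_m(Pf)\le\operatorname{Var}_mf+\mathrm{negl}$.*

*(b) If $m$ and $m'$ have the same $s$-marginal, then $\operatorname{Cov}_m(w,h)\approx\operatorname{Cov}_{m'}(w,h)$ for $w=\hat Sf$ and for $w=D\hat Sf$. The same holds with the long-term and short-term roles exchanged.*

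*(c) If $3\le j\le4q$ and $|f_i|\le2L$, then $\operatorname{cum}_m(D\hat Sf_1,f_2,\dots,f_j)\approx0$, uniformly in $j$.*

*Proof.* For $j=2$, and also under the conditions of (c), we claim that
$$\operatorname{cum}_m(Pf_1,f_2,\dots)\approx\operatorname{cum}_m(Pf_1,Pf_2,\dots)\approx\operatorname{cum}_m(f_1,Pf_2,\dots).\tag{B.3}$$
In the difference of the first two expressions, replace $f_2-Pf_2$ by $P'f_2$, and replace each later $f_i$ by $Pf_i+P'f_i$. Every resulting cumulant involves two nonempty groups of functions that are independent under the product measure of property 1 or 3. It therefore vanishes under that measure.

The moment–cumulant formula has at most $j^j$ terms, with coefficients at most $j!$. So these replacements amplify errors by at most $(CqL)^{Cq}$ in case (c), and by a moderate factor when $j=2$. The first factor is also moderate, because $L^\lambda\le M$. This proves the first relation in (B.3), and the second follows by symmetry.

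Part (a) follows from $\operatorname{Cov}_m(Pf,f-Pf)\approx0$.

For (b), let $\Gamma=\operatorname{Cov}_m-\operatorname{Cov}_{m'}$. Then $\Gamma(Sf,h)\approx\Gamma(Sf,Sh)=0$, so $\Gamma(f,h)\approx\Gamma(Df,h)$ for all tame $f,h$. Therefore
$$\Gamma(\hat Sf,h)\approx\Gamma(\hat Sf,\hat Sh)\approx\Gamma(D\hat Sf,\hat Sh)\approx\Gamma(\hat SD\hat Sf,h).$$
Repeating this $k$ times and using (B.1) gives $\Gamma(\hat Sf,h)\approx0$. It follows that $\Gamma(D\hat Sf,h)\approx0$ as well.

For (c), use (B.3) to move every $D$ to the second argument and every $\hat S$ to the third. Since projections are idempotent, for $1\le i\le k$,
$$\operatorname{cum}_m((D\hat S)^if_1,f_2,f_3,\dots)\approx\operatorname{cum}_m(f_1,Df_2,\hat Sf_3,\dots).$$
Compare $i=1$ with $i=k$ and use (B.1). ∎

**Lemma 4.** *If $\xi\ge-b$ is a tame function of $d$, where $b\ge1/L$ may be random, then*
$$\|\hat S\xi\|^2\le b^2/(\kappa L)+\mathrm{negl}.$$

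*Proof.* Under $m\propto e^{-\alpha\xi}\pi$, the mean of $\xi$ is $0$ at $\alpha=0$, is always at least $-b$, and has derivative $-\operatorname{Var}_m\xi$. So some $\alpha\le\kappa L/b$ has $\operatorname{Var}_m\xi\le b^2/(\kappa L)$. Take the smallest such $\alpha$. The measure $m$ is admissible and has the same $s$-marginal as $\pi$. Lemma 3 gives
$$\|\hat S\xi\|^2\approx\operatorname{Var}_m(\hat S\xi)\le\operatorname{Var}_m\xi+\mathrm{negl}.\qquad∎$$

### B.3 The Entangled Part of the Log-Density

Put $Z=\hat SD\Lambda$ and $Z'=\hat DS\Lambda$. Both are bounded by $L$. By Lemma 1, for $x\sim\pi$,
$$Z_x\approx D\hat S\Lambda_x,\qquad Z'_x\approx S\hat D\Lambda_x.\tag{B.4}$$

Draw $x_0=(s_0,d_0)\sim\pi$ and let $m_0=p_{x_0}\pi$. This measure is admissible, and $\mathbb E\,m_0=\pi$. Given $x_0$, let $\Sigma$ be the covariance operator of the $L^2(\pi)$-valued variable $Z(\cdot,Y)$, where $Y\sim m_0$. Then
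$$\operatorname{tr}\Sigma=\int\operatorname{Var}_{m_0}(Z_x)\,\pi(dx)\le L^2.$$

**Step 1: The operator norm.** Choose measurably a unit vector $f$ with $\sigma^2:=\langle f,\Sigma f\rangle\ge\|\Sigma\|/2$. Define
$$h=\int f(x)Z_x\,\pi(dx),\qquad \xi(x)=\operatorname{Cov}_{m_0}(\Lambda^d_x,h).$$
Then $\sigma^2=\operatorname{Var}_{m_0}h=\langle f,\hat S\xi\rangle$, and $h\approx D\hat Sh_0$ for the tame function $h_0=\int f(x)\Lambda_x\,\pi(dx)$. The function $\xi$ depends only on $d$. It is tame because it is an $m_0$-average of columns of $\Lambda^d$ with weights bounded by $2L$, and $\mathbb E\,m_0=\pi$.

Draw $x=(s,d)\sim\pi$ independently of $x_0$, and put $x'=(s_0,d)$, which also has law $\pi$. Let
$$\psi(\alpha)=\log\int p_{x'}^\alpha p_{x_0}^{1-\alpha}\,d\pi .$$
We have $\psi(0)=\psi(1)=0$, and (3) gives $\psi(1/2)\ge\log\theta$. Hence
$$\int_0^1\min(\alpha,1-\alpha)\,\psi''(\alpha)\,d\alpha=-2\psi(1/2)\le2\lambda .$$
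Take the smallest $\alpha$ with $\psi''(\alpha)\le8\lambda$, and put $m=m_\alpha(x',x_0)$. Then $m$ has the same $s$-marginal as $m_0$, and
$$\psi''(\alpha)=\operatorname{Var}_m(\ell^d_x-\ell^d_{x_0})\approx\operatorname{Var}_m(\Lambda^d_x-\Lambda^d_{x_0}).$$
By Lemma 3(b), covariances with $h$, including its variance, change negligibly from $m_0$ to $m$. Cauchy–Schwarz under $m$ gives
$$|\xi(x)-\xi(x_0)|\le\sqrt{8\lambda}\,\sigma+\mathrm{negl}.$$

Clip $\xi-\xi(x_0)$ at $\pm\sqrt{8\lambda}\,\sigma$ and recenter it. This changes $\xi$ negligibly, and Lemma 4 applies with $b=6\sqrt\lambda\,\sigma+1/L$. Thus $\sigma^2\le\|\hat S\xi\|\le b/\sqrt{\kappa L}+\mathrm{negl}$. Solving for $\sigma$ yields
$$\|\Sigma\|\le C\lambda/(\kappa L)+\mathrm{negl}.\tag{B.5}$$

**Step 2: A ball of probability $\theta/4$.** By (3), $\nu$ has a density $v$ with respect to the stationary short-term law, and $p^d(x,y)\ge\theta v(y)$. Let $\mathcal B=\{y:v(y)\ge1/2\}$. Its $\nu$-measure is at least $1/2$, so $\pi(\mathcal B)$ and $m_0(\mathcal B)$ are at least $\theta/2$. Write $\pi_{\mathcal B}=\pi(\cdot\mid\mathcal B)$.

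Let $\bar\ell$ be the clipped version of $\ell^d$, and put $a(x)=\int\bar\ell(x,y)\,\pi_{\mathcal B}(dy)$. Note that $e^{\bar\ell}\le p^d+1$, and that $p^d$ integrates to $1$ in each variable. For $y\in\mathcal B$, the lower bound on $p^d$ and Jensen's inequality give
$$\bar\ell(x,y)\ge-\lambda,\qquad-\lambda\le a(x)\le\log(4/\theta)\le2\lambda,\qquad\int\bar\ell(x,y)\,\pi(dx)\le\log2 .$$
The centered version of $\bar\ell(\cdot,y)-a$ is therefore at least $-5\lambda$. It equals
$$\xi_y=\Lambda^d(\cdot,y)-\int\Lambda^d(\cdot,y')\,\pi_{\mathcal B}(dy'),$$
which is tame for $y\sim\pi_{\mathcal B}$. Also $\hat S\xi_y=Z(\cdot,y)-z_0$ for a fixed vector $z_0$.

Put $r^2=26\lambda^2/(\kappa L)$. By Lemma 4 and Markov's inequality, $\|Z(\cdot,y)-z_0\|\le r$ on $\mathcal B$, outside a set of negligible $\pi$-measure. Since $\mathbb E\,m_0=\pi$, except with negligible probability over $x_0$,
$$m_0\{y:\|Z(\cdot,y)-z_0\|\le r\}\ge\theta/4.\tag{B.6}$$

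**Step 3: The trace.** Given $x_0$, draw $Y,Y'$ independently from $m_0$ and put $\zeta=Z(\cdot,Y)-Z(\cdot,Y')$. Let $G$ be a centered Gaussian vector with covariance $2\Sigma$. We claim that
$$\mathbb E\big[(\|\zeta\|^2-2\operatorname{tr}\Sigma)^{2q}\mid x_0\big]\approx\mathbb E\big[(\|G\|^2-2\operatorname{tr}\Sigma)^{2q}\mid x_0\big].\tag{B.7}$$
Expand the power and write $\|\zeta\|^{2i}=\int\prod_{l\le i}\zeta(x_l)^2\,d\pi^{\otimes i}$. Then express each joint moment through cumulants, which have order at most $4q$. Those of orders one and two agree with the Gaussian ones. The others are negligible by (B.4) and Lemma 3(c). The total amplification is at most $(CqL)^{Cq}$, which is moderate. This proves (B.7).

For independent standard normals $g_i$, Bernstein's inequality (Vershynin 2018, Theorem 2.8.2) gives
$$\Big\|\sum_i a_i(g_i^2-1)\Big\|_{2q}\le C\big(\sqrt q\,\|a\|_2+q\|a\|_\infty\big).$$
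Apply this to the eigenvalues of $2\Sigma$. By (B.6), $\|\zeta\|\le2r$ with conditional probability at least $(\theta/4)^2$. Since $L^{2q}$ is moderate, except with negligible probability,
$$(\theta/4)^2\,(2\operatorname{tr}\Sigma-4r^2)_+^{2q}\le\Big(C\sqrt{q\|\Sigma\|\operatorname{tr}\Sigma}+Cq\|\Sigma\|\Big)^{2q}+L^{-2q}.$$
Take $2q$-th roots and use $(4/\theta)^{1/q}\le4$. This gives $\operatorname{tr}\Sigma\le C(r^2+q\|\Sigma\|+1/L)$. On the exceptional event we use $\operatorname{tr}\Sigma\le L^2$. Together with (B.5),
$$\mathbb E\operatorname{tr}\Sigma\le C\lambda^2/(\kappa L)+\mathrm{negl}.\tag{B.8}$$

**Step 4: Transfer to the long-term block.** For kernels $H,H'$, define
$$[H,H']=\mathbb E\int\operatorname{Cov}_{m_0}(H_x,H'_x)\,\pi(dx).$$
This form is bounded by $\|H\|\|H'\|$. Projections acting on the left are self-adjoint for it. By (B.3), projections acting on the right are self-adjoint up to negligible error when the rows are tame.

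Put $\tau(W)=[\Lambda,W\Lambda]$. For words of moderate length, Lemma 1 gives
$$\tau(PW)=[P\Lambda,W\Lambda]\approx[\Lambda P,W\Lambda]\approx[\Lambda,W\Lambda P]\approx\tau(WP).$$
Inside $\tau$ we may also replace any letter $P'$ by $1-P$ at negligible cost. Write $\sim$ for equality after a bounded number of such replacements.

Let $A=D\hat SD$, $A'=S\hat DS$ and $F=S\hat SD$. Using $S\hat SS\sim S-A'$, we get
$$\begin{aligned}
F^*F&\sim D\hat S(1-D)\hat SD=A-A^2,\\
FF^*&\sim S\hat S(1-S)\hat SS\sim A'-A'^2,\\
FA&\sim S\hat S(1-S)\hat SD\sim A'F .
\end{aligned}$$
For $1\le j\le k$, it follows that
$$\tau(A^j-A^{j+1})\approx\tau(F^*FA^{j-1})\approx\tau(F^*A'^{\,j-1}F)\approx\tau(A'^{\,j}-A'^{\,j+1}).$$
Sum over $j$ and use (B.1). We obtain
$$[Z',Z']=\tau(A')\approx\tau(A)=[Z,Z]=\mathbb E\operatorname{tr}\Sigma.\tag{B.9}$$

### B.4 Proof of Theorem 1

We need one more lemma, a quantitative form of the lower semicontinuity of mutual information.

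**Lemma 5.** *Suppose $(U,V)$ has density $\varrho$ with respect to the product of its marginals, and $\int\varrho^{1+\beta}\le K$. If the law of $(U',V')$ is within $\eta$ of that of $(U,V)$ in total variation, then $I(U;V)\le I(U';V')+CK\eta^{\beta/2}$.*

*Proof.* We may assume $\eta\le1$. Let $f$ be $\log\varrho$ clipped to $[-u,u]$. The variational bound of Nguyen, Wainwright, and Jordan (2010) states that $I(U';V')\ge\mathbb E'f-\mathbb E'_{\otimes}e^f+1$, where $\otimes$ indicates the product of the marginals. For the unprimed law,
$$\mathbb Ef\ge I(U;V)-Ke^{-\beta u}/\beta,\qquad \mathbb E_\otimes e^f\le1+e^{-u}.$$
Changing laws costs at most $2u\eta+2e^u\eta$. Take $u=\frac12\log(1/\eta)$. ∎

By Jensen's inequality, the hypothesis holds whenever one of $U,V$ is a function of $\mathbf x_t$ and the other is a function of $\mathbf x_{t+1}$.

Let $R_x$ be the law of $\mathbf z^d_{t+1}$ given $\mathbf x_t=x$. Independently of $x_0$, draw $x,\tilde x\sim\pi$ with the same value of $\hat d$ and conditionally independent given that value. Let $d,\tilde d$ be their short-term coordinates. Put $m=m_\alpha((s_0,d),(s_0,\tilde d))$, with $\alpha$ uniform on $[0,1]$.

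For the log-normalizer $\psi$ of this interpolation, $\psi'(1)-\psi'(0)$ is the sum of the two KL divergences between $R_x$ and $R_{\tilde x}$. By convexity and exchangeability,
$$I(\mathbf z^d_{t+1};\mathbf x_t\mid\hat{\mathbf z}^d_t)\le\mathbb E\,\mathrm{KL}(R_x\|R_{\tilde x})=\tfrac12\mathbb E\operatorname{Var}_m(\ell^d_x-\ell^d_{\tilde x}).$$
Now $\Lambda^d\approx Z+\hat D\Lambda^d$, and the rows of the last kernel agree at $x$ and $\tilde x$. Using (B.4) and Lemma 3(b), the right side equals, up to negligible error,
$$\tfrac12\mathbb E\operatorname{Var}_m(Z_x-Z_{\tilde x})\approx\tfrac12\mathbb E\operatorname{Var}_{m_0}(Z_x-Z_{\tilde x})\le2[Z,Z].$$
This argument did not use resets. So it also gives
$$I(\mathbf z^s_{t+1};\mathbf x_t\mid\hat{\mathbf z}^s_t)\le2[Z',Z']+\mathrm{negl}.$$

It remains to bound the leakage terms. Write $\pi\wedge\hat\pi=w\hat\pi$, and let $\pi^d$ be the stationary short-term law. Draw $x'\sim\hat\pi$, and then draw $U'$ from $w(x')R_{x'}+(1-w(x'))\pi^d$. The law of $(x',U')$ is within $\epsilon$ of that of $(\mathbf x_t,\mathbf z^d_{t+1})$. The learned coordinates of $x'$ are independent, so
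$$I(U';\hat s')+I(U';\hat d')\le I(U';x')\le\int w\,\mathrm{KL}(R_x\|\pi^d)\,d\hat\pi\le I(\mathbf z^d_{t+1};\mathbf x_t).$$
Lemma 5 and the chain rule give
$$I(\mathbf z^d_{t+1};\hat{\mathbf z}^s_t)\le I(\mathbf z^d_{t+1};\mathbf x_t\mid\hat{\mathbf z}^d_t)+\mathrm{negl},$$
and likewise with $s$ and $d$ exchanged.

Combining these bounds with (B.8) and (B.9),
$$\mathcal E^s+\mathcal E^d\le C\lambda^2/(\kappa L)+Ce^{(C\kappa-c)L}.$$
The constants do not depend on $\kappa$. Choosing $\kappa\le c/(2C)$ proves (5). ∎

### B.5 Proof of Theorem 2

**Construction.** Put $L=\log(1/\epsilon)$, $\rho^2=40L$ and $a=\sqrt\lambda/(20\rho)$. Then
$$na^2=\frac{n\lambda}{16000L}\le\frac1{16000}.$$
Let $\Phi$ be the standard Gaussian measure on $\mathbb R^n$, with density $\varphi$, and let $Q_u=\mathcal N(au,(1-a^2)I_n)$.

Choose a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $|u|\le\rho$ and to $0$ on $|u|\ge2\rho$. Let $\omega$ be the normalization of $(1-\chi)\Phi$, and define
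$$H_d=\chi(d)\delta_d+(1-\chi(d))\omega,\qquad R_d=\int Q_u\,H_d(du).$$
The kernels $H$, $Q$ and $R$ all preserve $\Phi$. Both models use $Q$ for the long-term block and $R$ for the short-term block. In the first, $\mathbf x=(s,d)$. In the second, $\mathbf x=(s-d,s+d)/\sqrt2$.

**The kernel $R$ has resets.** Scaling gives
$$\Phi(|u|>3\rho)\le(3/2)^ne^{-5\rho^2/2}\,\Phi(|u|>2\rho),$$
so $H_d(|u|\le3\rho)\ge1/2$ for every $d$.

For $|u|\le3\rho$, use the variable $w=y/\sqrt{1-a^2}$. In this variable $Q_u$ is a standard Gaussian shifted by at most $h=\sqrt\lambda/5$. Its density is therefore at least
$$\varphi(w)\exp\Big(-\frac{h(n+|w|^2)}{2\sqrt n}-\frac{h^2}2\Big).$$
This is a multiple of the density of a Gaussian law $\nu$. By Jensen's inequality its mass is at least $e^{-h\sqrt n-h^2/2}\ge e^{-0.22\lambda}$. Hence $R_d\ge\frac12e^{-0.22\lambda}\nu$, and the coefficient exceeds $\theta$ when $\theta\le1/4$. So $(R_d-\theta\nu)/(1-\theta)$ is a smooth positive kernel, and we take it as the dynamics without intervention.

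**The assumptions.** For $r(u,y)=dQ_u/d\Phi(y)$, Gaussian integration under $\Phi\otimes\Phi$ gives
$$\int r^2=(1-a^2)^{-n},\qquad\int r^{-1}=(1-a^2)^n(1-4a^2)^{-n/2}.$$
By Jensen's inequality these values also bound the corresponding integrals for $R$. So A1 holds with $\beta=1$ and $K=3$.

By convexity, and because $\omega$ is centered,
$$\int\mathrm{KL}(R_d\|Q_d)\,d\Phi\le\frac{a^2}{1-a^2}\int(1-\chi)|u|^2\,d\Phi\le\int_{|u|>\rho}|u|^2\,d\Phi .$$
The last integral is at most $e^{-\rho^2/8}\,n(4/3)^{n/2+1}\le e^{-4L}$.

Thus each model is within KL divergence $e^{-4L}$ per transition of the same Gaussian process. That process has independent blocks in both coordinate systems. Pinsker's inequality gives A2 for the wrong encoder, and shows that the two laws $\mu$ are within $\epsilon$. It also shows that the two laws of at most $e^L$ transitions are within $1/2$.

In both models $\mathbf x_t$ is standard Gaussian. The maximal correlation of jointly Gaussian vectors is their largest canonical correlation, which here is $1/\sqrt2$. This gives A3 with $\gamma=1/4$. Finally, the wrong encoder has
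$$I(\mathbf z^s_{t+1};\mathbf x_t\mid\hat{\mathbf z}^s_t)=\frac n2\log\frac{1-a^2/2}{1-a^2}\ge\frac{na^2}4 .$$
This proves parts 1 and 2.

**No statistic is good for both models.** Let $O_0,O_1$ be the orthogonal projections onto the two long-term subspaces. Then $\mathbb E|O_0\mathbf x-O_1\mathbf x|^2=n$. So for any statistic $\hat s$, one of the two models satisfies
$$\frac n4\le\mathbb E\big|\mathbb E[\mathbf x\mid\hat s]-O_i\mathbf x\big|^2=\mathbb E\big|s-\mathbb E[s\mid\hat s]\big|^2+\mathbb E\big|\mathbb E[d\mid\hat s]\big|^2 .$$

Suppose the second term is at least $n/8$. The mean of $R_d$ is $a\chi(d)d$, and $\mathbb E|(1-\chi(d))d|^2\le e^{-4L}$. The KL divergence of a law from $\Phi$ is at least half its squared mean. Therefore
$$I(\mathbf z^d_{t+1};\hat s)\ge\frac{a^2}2\big(\sqrt{n/8}-e^{-2L}\big)^2\ge\frac{na^2}{20}.$$

Otherwise the first term is at least $n/8$. Let $\tilde s$ be a conditionally independent copy of $s$ given $\hat s$, and put $w=a^2|s-\tilde s|^2/8$. Then $\mathbb Ew\ge na^2/32$ and $\mathbb Ew^2\le\frac34n^2a^4$. The squared Hellinger distance $\int(\sqrt{dQ_s}-\sqrt{dQ_{\tilde s}})^2$ is at least $2(1-e^{-w})$. KL divergence dominates squared Hellinger distance, so the triangle inequality through $\mathbb E[Q_s\mid\hat s]$ gives
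$$I(\mathbf z^s_{t+1};\mathbf x_t\mid\hat s)\ge\tfrac12\mathbb E(1-e^{-w})\ge\tfrac12\mathbb Ew-\tfrac14\mathbb Ew^2\ge\frac{na^2}{80}.$$

Hence the errors of any statistic under the two models sum to at least $na^2/80$. The two sample laws have overlap at least $1/2$. Integrating against that overlap, as in Le Cam's two-point method, proves part 3. ∎

### B.6 Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** We always have $\mathcal E^s\le2I(\mathbf x_t;\mathbf x_{t+1})\le2\beta^{-1}\log K$, so assume $\epsilon<\theta$. The true and fitted laws of $(\mathbf x_t,\mathbf x_{t+1})$ given $J_{t+1}=1$ are within $\eta=2\epsilon/\theta$.

Under the true conditional law, $(\mathbf x_t,\mathbf z^s_{t+1})$ has its usual distribution and $\mathbf z^d_{t+1}$ is independent of it. Under the fitted one, $\mathbf x_{t+1}$ depends on $\mathbf x_t$ only through $\hat s$. So the true long-term forecast $Q_x$ is within $2\eta$, on average, of a kernel that depends only on $\hat s$. By convexity it is within $4\eta$, on average, of $\mathbb E[Q_x\mid\hat s]$.

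Drawing the next long-term state from the latter kernel gives mutual information $I(\mathbf z^s_{t+1};\hat{\mathbf z}^s_t)$ with $\mathbf x_t$. Lemma 5 therefore bounds the first term of (4) by $CK\eta^{\beta/2}$.

For the second term, draw $(\hat{\mathbf z}^s_t,\hat{\mathbf z}^s_{t+1})$ from the true law given $J_{t+1}=1$. Append an independent $\hat{\mathbf z}^d_{t+1}$ from its fitted stationary law. Applied to the fitted model, this procedure would reproduce the fitted law of $(\hat{\mathbf z}^s_t,\mathbf x_{t+1})$ exactly. So the result is within $\eta+\epsilon$ of the true law of that pair. By data processing, its mutual information is at most $I(\hat{\mathbf z}^s_t;\mathbf z^s_{t+1})$. Independence of the true blocks and Lemma 5 give
$$I(\hat{\mathbf z}^s_t;\mathbf z^s_{t+1})+I(\hat{\mathbf z}^s_t;\mathbf z^d_{t+1})\le I(\hat{\mathbf z}^s_t;\mathbf x_{t+1})\le I(\hat{\mathbf z}^s_t;\mathbf z^s_{t+1})+CK\eta^{\beta/2}.$$
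Cancelling the common term completes the proof. ∎

**Proof of Corollary 4.** Use the minimum distance estimate (Devroye and Lugosi 2001, Chapter 6). For each ordered pair of candidates, take the set where the first density exceeds the second. Select the candidate whose probabilities on these at most $N^2$ sets are uniformly closest to the empirical ones.

Its total variation error is at most twice the largest empirical deviation on those sets. By Hoeffding's inequality, this is $O(\sqrt{\log(NT)/T})=O(T^{-1/4})$ with probability at least $1-1/T$. On this event Theorem 1 applies with $\epsilon=CT^{-1/4}$. Off it, we use $\mathcal E^s\le2\beta^{-1}\log K$.

The lower bound is part 3 of Theorem 2 with $\epsilon=1/T$ and $n=\lfloor\lambda\rfloor$. The last row of the table follows by applying the same estimate to the triples $(\mathbf x_t,J_{t+1},\mathbf x_{t+1})$ and using Theorem 3. ∎
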